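# Universal Linear Least Squares Prediction: A Short Proof of the Min–Max Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the sequential prediction of an arbitrary sequence bounded by $A$, under squared error, in competition with all fixed linear predictors of order $p$. Singer, Kozat, and Feder stated that no algorithm can guarantee a redundancy asymptotically below $A^2p\ln(n)/n$, the rate of the Vovk–Azoury–Warmuth predictor. We prove this for every $p$ by one second-moment calculation. A least mean squares (LMS) filter generates the data from its own predictions, and its final weight vector is the competitor. The proof uses no prior, posterior, information inequality, or matrix inverse. It gives explicit constants and closes a gap in the original argument for $p\ge2$.**

***Index Terms*—Linear prediction, LMS algorithm, martingales, min–max regret, universal algorithms.**

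## I. Introduction

We consider the sequential prediction of a real sequence $x^n=\{x[t]\}_{t=1}^n$, about which we assume only that $|x[t]|<A$. Put $x[t]=0$ for $t\le0$, and let $\vec x[t]=[x[t-1],\ldots,x[t-p]]^T$. By time $t$, the linear predictor with weights $\vec w\in R^p$ has accumulated the loss

$$l_t(\vec w)=\sum_{s=1}^t\left(x[s]-\vec w^T\vec x[s]\right)^2 .$$

A sequential algorithm $a$ computes its prediction $\hat x_a[t]$ from $x^{t-1}$. The quantity of interest is the min–max regret

$$\mathcal R_n=\inf_a\,\sup_{x^n}\left\{\sum_{t=1}^n(x[t]-\hat x_a[t])^2-\inf_{\vec w\in R^p}l_n(\vec w)\right\}. \tag{1}$$

The main theorem of Singer, Kozat, and Feder [1, Theorems 3 and 5] says that for every $\epsilon>0$ there is a constant $G$ such that $\mathcal R_n\ge(1-\epsilon)A^2p\ln n-G$. This matches an upper bound due to Vovk [2] and to Azoury and Warmuth [3], which we recall in Section II. Our proof of the lower bound is contained entirely in Section III. Section IV combines the two bounds.

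In [2], Vovk proves the analogous lower bound for regression, using a beta prior. Gaillard, Gerchinovitz, Huard, and Stoltz [4] replace his Bayesian calculation with the van Trees inequality. Both proofs take the regressors to be coordinate vectors, a choice that is unavailable when the regressors are the past samples. Aggarwal [5] handles lagged regressors by combining the van Trees inequality with an estimate of a random determinant. That work concerns logarithmic loss and independent external inputs.

For prediction, [1] treats $p=1$ with a beta mixture of Markov chains, computing the posterior mean and then the expected losses of the Bayes and least squares predictors. For larger $p$, it interleaves $p$ such chains. This step has a gap: the best coefficient for the interleaved source varies with $t \bmod p$, so no fixed predictor realizes it (Appendix C). The later treatment in [6] refers to earlier work for order $p$, and we know of no other proof with the sharp constant when $p\ge2$.

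Our construction draws on several earlier ideas. For $p=1$, the posterior mean in [1] obeys the LMS recursion of Widrow and Hoff [7] with a step size close to $1/t$. We discard the prior and keep the recursion, which makes sense for every $p$. The closest argument we know is that of Abernethy, Agarwal, Bartlett, and Rakhlin [8] for constant predictors, a game studied by Takimoto and Warmuth [9]. Their adversary draws each sign with mean equal to a shrunken average of the earlier signs. Sampling from a model while updating it by stochastic gradient steps is also the mechanism of parametric martingale posteriors [10], [11]. What we add is the use of the last LMS iterate as the competitor, which leads to the one-step identity (8), and the estimate of that identity for lagged data.

## II. $p$th-Order Linear Predictors

Fix $\delta>0$, and let

$$V_t=\delta I+\sum_{s=1}^t\vec x[s]\vec x[s]^T,\qquad \vec r_t=\sum_{s=1}^t x[s]\vec x[s].$$

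The universal predictor of [1]–[3] is $\tilde x_u[t]=\vec x[t]^TV_t^{-1}\vec r_{t-1}$. The following guarantee is [1, Theorem 4].

*Theorem 1:* If $|x[t]|<A$ for all $t$, then

$$\sum_{t=1}^n(x[t]-\tilde x_u[t])^2-\min_{\vec w}\left\{l_n(\vec w)+\delta\|\vec w\|_2^2\right\}\le A^2\ln\det(V_n/\delta)\le A^2p\ln\left(1+\frac{nA^2}{\delta}\right).$$

Thus each weight costs the universal predictor at most about $A^2\ln n$. For completeness, Appendix A gives the standard telescoping proof (see [3] and [12, Ch. 11]), for which we claim no novelty.

## III. Lower Bound

We now show that every sequential algorithm pays the same price.

*Theorem 2:* For all $p\ge1$, $n\ge1$, and $0<\epsilon\le1/2$,

$$\mathcal R_n\ge(1-\epsilon)A^2p\ln n-G,\qquad G=A^2p\ln\frac{5p^4}{\epsilon^2}.$$

Larger values of $\epsilon$ are covered by the case $\epsilon=1/2$. Dividing by $n$ gives the per-sample bounds of [1, Theorems 3 and 5].

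### A. Proof of Theorem 2

It suffices to prove the bound with $A^2$ replaced by $1$ for sequences with values $\pm1$. Indeed, scaling the data and the predictions by $B<A$ multiplies the regret by $B^2$, and we may then let $B\to A$.

Set $\rho=\epsilon/(2p)\le1/4$ and $K=\lceil p^2/\rho^2\rceil$. Starting from $\vec w_0=0$, generate a random sequence as follows. Given the past, draw $x[t]\in\{-1,1\}$ with mean

$$m[t]=\vec w_{t-1}^T\vec x[t].$$

Then form the error $e[t]=x[t]-m[t]$ and take the LMS step

$$\vec w_t=\vec w_{t-1}+\mu_t\,e[t]\,\vec x[t], \tag{2}$$

where

$$\mu_t=\begin{cases}1/t,&\text{if } t>K\text{ and }\|\vec w_{t-1}\|_1\le1/2,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

The weights move only when their $\ell_1$ norm is at most $1/2$, and then by at most $2p/K\le1/2$. By induction, $|m[t]|\le\|\vec w_{t-1}\|_1\le1$, so the draw is always possible.

Write $E_t$ for expectation given $x^{t-1}$. Then

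$$E_t\,e[t]=0,\qquad E_t\,e[t]^2=1-m[t]^2\le1. \tag{4}$$

The increments in (2) are therefore orthogonal, and the weights stay small in mean square:

$$E\|\vec w_t\|_1^2\le p\,E\|\vec w_t\|_2^2\le p\sum_{s>K}\frac{p}{s^2}\le\frac{p^2}{K}\le\rho^2. \tag{5}$$

The conditional mean minimizes squared error, so every algorithm has expected loss at least $E\,e[t]^2$ at time $t$. The best fixed predictor has total loss at most $l_n(\vec w_n)$. Hence the expected regret of every algorithm, and so also its worst-case regret, is at least

$$E\left[\sum_{t=1}^ne[t]^2-l_n(\vec w_n)\right]=\sum_{t=1}^n\Delta_t, \tag{6}$$

where

$$\Delta_t=E\left[e[t]^2+l_{t-1}(\vec w_{t-1})-l_t(\vec w_t)\right]=E\left[l_t(\vec w_{t-1})-l_t(\vec w_t)\right].$$

Clearly $\Delta_t=0$ for $t\le K$. Let $t>K$, so that $\|\vec x[t]\|_2^2=p$. The step (2) changes the residual at each time $s\le t$ according to

$$x[s]-\vec w_t^T\vec x[s]=\left(x[s]-\vec w_{t-1}^T\vec x[s]\right)-\mu_t\,e[t]\,\vec x[t]^T\vec x[s]. \tag{7}$$

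Square (7), sum over $s\le t$, and take expectations. For $s<t$, the cross term is $e[t]$ times a function of $x^{t-1}$, so it has mean zero. For $s=t$, it equals $-2p\mu_te[t]^2$. We obtain

$$\Delta_t=2p\,E\left[\mu_te[t]^2\right]-E\left[\mu_t^2e[t]^2Q_t\right],\qquad Q_t=\sum_{s=1}^t\left(\vec x[t]^T\vec x[s]\right)^2. \tag{8}$$

It remains to check that the first term is nearly $2p/t$ and that the second is not much more than $p/t$.

### B. The Term $E[\mu_te[t]^2]$

*Lemma 1:* For $t>K$, we have $E[\mu_te[t]^2]\ge(1-4\rho^2)/t$.

*Proof:* By (4),

$$E_t\left[\mu_te[t]^2\right]=\mu_t\left(1-m[t]^2\right)\ge\frac{1-4\|\vec w_{t-1}\|_1^2}{t}.$$

If $\mu_t=1/t$, the inequality holds because $|m[t]|\le\|\vec w_{t-1}\|_1$. If $\mu_t=0$, it holds because the right side is negative. Now apply (5). ∎

### C. The Term $E[\mu_t^2e[t]^2Q_t]$

*Lemma 2:* For $t>K$, we have $E[\mu_t^2e[t]^2Q_t]\le p\,(1+2(p-1)\rho)/t$.

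*Proof:* Since $Q_t$ is a function of $x^{t-1}$, (3) and (4) bound the left side by $E[Q_t]/t^2$. For $s<t$, expand

$$\left(\vec x[t]^T\vec x[s]\right)^2=\sum_{j,k=1}^p x[t-j]\,x[s-j]\,x[t-k]\,x[s-k].$$

Each of the $p$ terms with $j=k$ is at most $1$. If $j<k$, the sample $x[t-j]$ is strictly later than the other three, so we may replace it by $m[t-j]$ without changing the expectation. That expectation is then at most $E|m[t-j]|\le\rho$, by (5). The case $j>k$ is symmetric.

Thus each $s<t$ contributes at most $p+p(p-1)\rho$ to $E[Q_t]$, while $s=t$ contributes $p^2=p+p(p-1)$. Since $\rho t\ge1$,

$$E[Q_t]\le pt+p(p-1)(\rho t+1)\le pt\,(1+2(p-1)\rho).\qquad∎$$

Insert the two lemmas into (8). As $8\rho^2\le2\rho$, we find for $t>K$ that

$$\Delta_t\ge\frac pt\left(1-8\rho^2-2(p-1)\rho\right)\ge\frac pt\,(1-2p\rho)=(1-\epsilon)\frac pt .$$

Finally, $\sum_{K<t\le n}1/t\ge\ln n-\ln(K+1)$ for every $n\ge1$, and $K+1\le4p^4/\epsilon^2+2\le5p^4/\epsilon^2$. So (6) is at least $(1-\epsilon)p\ln n-p\ln(5p^4/\epsilon^2)$, and Theorem 2 is proved. ∎

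## IV. Min–Max Regret

The competitor in Section III satisfies $\|\vec w_n\|_1\le1$. Theorem 2 therefore remains true when the infimum over $\vec w$ in (1) is restricted to any set containing the unit $\ell_1$ ball. If the set is bounded, so is the penalty $\delta\|\vec w\|_2^2$ in Theorem 1, and the two theorems match to first order.

They also match on all of $R^p$, because large weights are of little use in prediction. The following supplement, which neither theorem needs, makes this precise.

*Lemma 3:* Let $|x[t]|<A$ for all $t$. For every $\vec w\in R^p$ there is a $\vec v\in R^p$ with $\|\vec v\|_1\le2^p$ and $l_n(\vec v)\le l_n(\vec w)+p4^{p-1}A^2$.

*Proof:* See Appendix B.

For $n\ge8$, take $\epsilon=1/\ln n$ in Theorem 2 and $\delta=A^2$ in Theorem 1. Together with Lemma 3, this gives

$$p\left(\ln n-2\ln\ln n-\ln(14p^4)\right)\le\frac{\mathcal R_n}{A^2}\le p\ln(n+1)+(p+4)4^{p-1}.$$

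In particular, for each fixed $p$, the min–max redundancy $\mathcal R_n/n$ is asymptotic to $A^2p\ln(n)/n$.

## Appendix

### A. Proof of Theorem 1

Completing the square gives

$$M_t:=\min_{\vec w}\left\{l_t(\vec w)+\delta\|\vec w\|_2^2\right\}=\sum_{s\le t}x[s]^2-\vec r_t^{\,T}V_t^{-1}\vec r_t,$$

with $M_0=0$. Put $\vec u=V_t^{-1}\vec r_{t-1}$ and $h_t=\vec x[t]^TV_t^{-1}\vec x[t]$. From $\vec r_t=\vec r_{t-1}+x[t]\vec x[t]$,

$$M_t=\sum_{s\le t}x[s]^2-\vec u^T\vec r_{t-1}-2x[t]\tilde x_u[t]-h_tx[t]^2 .$$

From $V_{t-1}=V_t-\vec x[t]\vec x[t]^T$,

$$M_{t-1}\le l_{t-1}(\vec u)+\delta\|\vec u\|_2^2=\sum_{s<t}x[s]^2-\vec u^T\vec r_{t-1}-\tilde x_u[t]^2 .$$

Subtracting, we get

$$(x[t]-\tilde x_u[t])^2\le M_t-M_{t-1}+A^2h_t .$$

Since $\det V_{t-1}=(1-h_t)\det V_t$, we have $h_t\le-\ln(1-h_t)=\ln\det V_t-\ln\det V_{t-1}$. Summing over $t$ proves the first inequality of the theorem. The eigenvalues of $V_n/\delta$ have average at most $1+nA^2/\delta$, so the arithmetic–geometric mean inequality proves the second. ∎

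### B. Proof of Lemma 3

We use the classical reflection of zeros that produces a minimum-phase filter. With $z$ denoting the unit delay, $l_n(\vec w)$ is the output energy, over $1\le t\le n$, of the filter

$$1-\sum_{k=1}^pw_kz^k=\prod_{i=1}^p(1-\lambda_iz)$$

applied to $x$. The $\lambda_i$ are complex and may be zero. Divide each factor having $|\lambda_i|>1$ by $\lambda_i$. This cannot increase the energy, and it turns the factor into $\nu-z$, where $\nu=1/\lambda_i$.

Next, replace these factors $\nu-z$ by $1-\bar\nu z$, one at a time. At every stage, the coefficients of each factor have $\ell_1$ norm at most $2$. The output $y$ of the other $p-1$ factors therefore satisfies $|y[t]|\le2^{p-1}A$, and $y[0]=0$. The identity

$$|y[t]-\bar\nu y[t-1]|^2-|\nu y[t]-y[t-1]|^2=(1-|\nu|^2)\left(|y[t]|^2-|y[t-1]|^2\right)$$

telescopes, so each replacement adds at most $4^{p-1}A^2$ to the energy.

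The final filter has constant term $1$ and coefficients of $\ell_1$ norm at most $2^p$. It is real, because conjugate roots were treated alike. Writing it as $1-\sum_kv_kz^k$ gives the required $\vec v$. ∎

### C. The Interleaved Source

We explain why the source in [1, Sec. IV-A] does not give Theorem 2 when $p\ge2$. Take $A=1$. That source interleaves $p$ independent sign-valued Markov chains. Chain $i$ repeats its last value with probability $\theta_i$, and the $\theta_i$ are independent beta$(C,C)$ variables. Let $u_i=2\theta_i-1$, which has mean $0$ and variance $1/(2C+1)$, and let $\bar u$ be the average of the $u_i$.

A sequential algorithm can estimate each $u_i$ separately, and its expected loss per sample then tends to $1-1/(2C+1)$. On the other hand, given the $\theta_i$, the ergodic theorem yields $V_n/n\to I$ and $\vec r_n/n\to[0,\ldots,0,\bar u]^T$. The loss per sample of the best fixed predictor thus tends to $1-\bar u^2$, whose mean is $1-1/(p(2C+1))$. By bounded convergence, the expected regret of the algorithm is

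$$-\frac{1-1/p}{2C+1}\,n+o(n),$$

which is eventually negative. This objection does not apply to $p=1$.
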